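# Tight Worst-Case Error Bounds for the Multi-Hop Network Scale-Up Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Network Scale-Up Method (NSUM) estimates the size of a hidden sub-population from anonymous counts of neighbors and hidden neighbors. Díaz-Aranda et al. proved that an adversary can force any such estimate to be off by a factor $\sqrt{(n-1)/2}$ in a network with $n$ nodes, and asked what further information would help. This paper lets each node report exact counts at every distance up to $r$, never counting itself. We consider connected bidirectional networks in which all nodes are queried, and obtain two main results. First, for every fixed $r$, the best possible worst-case error is
$$\Theta\!\left(n^{1/(2+2\lfloor\log_3 r\rfloor)}\right).$$
Thus a second hop gains at most a constant factor, a third gives $n^{1/4}$, and the next improvement needs nine hops. Second, for every $r$ and $\epsilon>0$, we construct a network and a set of at most an $\epsilon$ fraction of its nodes that contains exactly half of the nodes at each distance $1,\dots,r$ from every node. Hence no fixed number of hops can always separate prevalence at most $\epsilon$ from prevalence at least $1-\epsilon$, even if the network is known and the respondents are identified.

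**Keywords:** Aggregated Relational Data; Network Scale-Up Method; Lower Bounds; Hidden Population; Local Majorities

## 1 Introduction

Many groups that matter in public health cannot be counted directly, because their members are hard to reach or unwilling to identify themselves. The Network Scale-Up Method (NSUM) [2, 10] asks people how many others they know and how many of those are in the group. The answers are called Aggregated Relational Data (ARD), and respondents say nothing about their own status. The method has also been applied to peer-to-peer systems, where the counts are read from routing tables [13].

Díaz-Aranda et al. [6] showed that the two usual estimators, Mean of Ratios (MoR) and Ratio of Sums (RoS), are accurate in random networks. They also gave a connected bidirectional network on which every deterministic estimator errs by a factor of at least $\sqrt{(n-1)/2}$, and asked what else could be collected from respondents to overcome this. Feehan and Salganik [7] correct the bias of NSUM with a second sample, drawn from the hidden group itself. If reporting is to stay indirect, a natural option is to ask also about friends of friends, and beyond. We determine how much this can achieve.

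The closest earlier work outside NSUM is by Linial, Peleg, Rabinovich and Saks [11]; see also [1, 12]. They showed that a lower bound on the averages of a nonnegative function over all balls of radius $1,\dots,r$ passes to the global average with a loss of $n^{\Theta(1/\log r)}$. Our upper bounds borrow from this line of work the idea of comparing balls of geometrically increasing radii. Those results do not settle the NSUM problem. Their balls include the center, and their ball covers depend on the graph, which an NSUM estimator does not see. Moreover, their examples only need to satisfy inequalities, while a lower bound for all estimators needs two instances with exactly equal data.

Exact equality on balls appears in Davies's example of two measures that agree on all balls of a metric space [5]. At radius one it also appears in neighborhood balanced colorings, whose color classes can have unequal sizes [4, 8]. In Section 5.2 we build on Davies's clique with pendant points, and we use graph products as [4] does at radius one.

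**Our Contributions.** The error of an estimate is the factor by which it differs from the true prevalence. Let $\ell=1+\lfloor\log_3 r\rfloor$. All results assume connected bidirectional networks, accurate reports and a nonempty hidden set.

- Every estimator that uses anonymous $r$-hop reports has worst-case error at least $n^{1/(2\ell)}/(153r)$, even if it knows the network (Theorem 3).
- An explicit variant of MoR has error at most $n^{1/(2\ell)}$ when all nodes are queried (Theorem 2). The exponent is therefore exact for every fixed $r$. For $r=1$ and odd $n$, the bound of [6] is optimal including its constant (Theorem 1).
- The base 3 is caused by anonymity. If the network is known and every node gives an identified report, the upper bound holds with base 2 (Theorem 4).
- Even then, for every $r$, there are arbitrarily large networks in which a constant prevalence close to 0 and one close to 1 produce the same report at every node (Theorem 5).

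## 2 Model and Definitions

**Network model.** A network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes. We exclude general directed networks because they can contain nodes that nobody knows, and no number of hops reveals those. We write $d(u,v)$ for the distance and $B(v,k)=\{u:d(u,v)\le k\}$. An instance is a pair $I=(G,H)$ with $\emptyset\ne H\subseteq V$. Its prevalence is $\rho(I)=h/n$, where $h=|H|$.

**Sampling.** The *$r$-hop report* of a node $v$ consists of the numbers
$$R_v(k)=|B(v,k)\setminus\{v\}|,\qquad C_v(k)=|H\cap B(v,k)\setminus\{v\}|,\qquad 1\le k\le r.$$
The *$r$-hop ARD* of a sample $S\subseteq V$ is the multiset of the reports of its nodes. The case $r=1$ is the data used in [6]. Unless stated otherwise, $S=V$.

**Errors.** As in [6], a method $\mathcal M$ that outputs $\hat\rho$ has error $\mathcal E_{\mathcal M}(I)=\max(\hat\rho/\rho(I),\rho(I)/\hat\rho)$. Let $\mathcal E^*(n,r)$ be the smallest worst-case error, over instances with $n$ nodes, of a deterministic method that sees only the $r$-hop ARD.

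**Lemma 1.** *$\mathcal E^*(n,r)$ is the maximum of $\sqrt{h_2/h_1}$ over pairs of $n$-node instances that have the same ARD and hidden sets of sizes $h_1$ and $h_2$.*

*Proof.* For any output, the errors on two such instances have product at least $h_2/h_1$. Conversely, a method can output the geometric mean of the smallest and largest prevalences consistent with the data. ∎

The same proof applies to any other kind of data. It also shows that a randomized method has error at least $\sqrt{h_2/h_1}$ with probability at least $1/2$ on one of the two instances. This includes methods that use a uniform sample of any size.

**The exact error for one hop.** We first show that the lower bound of [6] cannot be raised.

**Theorem 1.** *For odd $n\ge3$, $\mathcal E^*(n,1)=\sqrt{(n-1)/2}$.*

*Proof.* The lower bound is Theorem 1 of [6]. For the upper bound, take two instances with the same ARD and $h_1<h_2$. The condition $H=V$ holds exactly when $C_v(1)=R_v(1)$ for all $v$, so $h_2\le n-1$. If $h_1\ge2$, then $h_2/h_1\le(n-1)/2$.

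If $h_1=1$, the hidden node of the first instance has degree $\sum_vC_v(1)$ and no hidden neighbor. The second instance therefore has a node $z$ with no hidden neighbor and
$$\deg z=\sum_vC_v(1)=\sum_{u\in H_2}\deg u\ge h_2.$$
Since $h_2\ge2$ and all degrees are positive, $z\notin H_2$. The node $z$, its neighbors and $H_2$ are thus disjoint, so $n\ge2h_2+1$. Lemma 1 completes the proof. ∎

## 3 Upper Bound on the Error in Arbitrary Networks

### 3.1 The Multi-Scale MoR Estimator

Our estimator divides the hidden count at one radius by the total count at twice that radius. With $\ell=1+\lfloor\log_3r\rfloor$, define
$$Z_v=\frac1\ell\left(\sum_{j=0}^{\ell-2}\frac{C_v(3^j)}{R_v(2\cdot3^j)}+\frac{C_v(3^{\ell-1})}{n}\right),\qquad \hat\rho_{\rm MMoR}=\frac{n^{1/(2\ell)}}{|S|}\sum_{v\in S}Z_v .$$
All the radii used are at most $r$, and $0\le Z_v\le1$.

**Theorem 2.** *With full sampling, $\mathcal E_{\rm MMoR}(I)\le n^{1/(2\ell)}$ for every instance $I$.*

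*Proof.* Exchanging the order of summation gives
$$\sum_{v\in V}Z_v=\sum_{u\in H}\frac1\ell\sum_{j=0}^{\ell-1}\alpha_j(u),$$
where $\alpha_{\ell-1}(u)=R_u(3^{\ell-1})/n$ and, for $j\le\ell-2$,
$$\alpha_j(u)=\sum_{v\in B(u,3^j)\setminus\{u\}}\frac1{R_v(2\cdot3^j)}.$$
If $d(u,v)\le k$, then $B(u,k)\subseteq B(v,2k)\subseteq B(u,3k)$. Hence $R_u(3^j)/R_u(3^{j+1})\le\alpha_j(u)\le1$ for $j\le\ell-2$. The lower bounds telescope, so $\prod_{j=0}^{\ell-1}\alpha_j(u)\ge R_u(1)/n\ge1/n$. By the AM–GM inequality, the mean of the $\alpha_j(u)$ lies in $[n^{-1/\ell},1]$. Therefore
$$n^{-1/\ell}\rho(I)\le\frac1n\sum_{v\in V}Z_v\le\rho(I).\tag{1}$$
Multiplying by $n^{1/(2\ell)}$ gives the claim. ∎

### 3.2 Sample Size

**Corollary 1.** *If $n$ is known and $S$ is a uniform sample of size $m$, then*
$$\Pr\left[\mathcal E_{\rm MMoR}>2n^{1/(2\ell)}\right]\le2\exp\left(-m\rho(I)\,n^{-1/\ell}/8\right).$$

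*Proof.* By (1), $\sum_{v\in S}Z_v$ has mean $\mu\ge m\rho(I)n^{-1/\ell}$. Chernoff bounds hold for sampling without replacement [9], so this sum leaves $[\mu/2,2\mu]$ with probability at most $e^{-\mu/8}+e^{-\mu/3}$. ∎

## 4 Lower Bound for Adversarial Instances

The factor 3 above comes from a crude use of the triangle inequality, and the estimator ignores most of each report. Nevertheless, no method achieves a better exponent.

**Theorem 3.** *For all $n\ge2$ and $r\ge1$, with $\ell=1+\lfloor\log_3r\rfloor$,*
$$\mathcal E^*(n,r)\ge\frac{n^{1/(2\ell)}}{153\,r}.$$
*The bound also holds for methods that are given $G$, provided that they are not told which node gave which report.*

We place the hidden nodes far apart, which makes equality of the ARD a linear condition. We then reproduce the effect of $K$ hidden nodes by a signed combination of $O(r^2)$ others, for arbitrarily large $K$.

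### 4.1 Blocks and Signatures

A *block* consists of a connected graph, called its *frame*, and one or more additional *marked* nodes. One frame node is called the *port*. We require two properties.

- The neighbors of each marked node form a nonempty set of frame nodes that are pairwise at distance at most 2 in the frame. Thus marked nodes do not shorten distances between frame nodes.
- Marked nodes are at distance more than $2r$ from each other and from the port.

The *profile* of a frame node $v$ is $\sigma(v)=(\sigma_1,\dots,\sigma_r)$, where $\sigma_t$ counts the frame nodes at distance exactly $t$ from $v$. The *depth* of $v$ is its distance to the nearest marked node. The *signature* of the block is
$$\Phi=\sum_{v\text{ in the frame}}\ \ \sum_{k:\ \mathrm{depth}(v)\le k\le r}[\sigma(v),k],$$
an integer combination of formal symbols $[\sigma,k]$.

**Lemma 2.** *Let $\mathcal F_1,\mathcal F_2$ be two nonempty families of blocks with the same total signature, containing $h_1$ and $h_2$ marked nodes. If $n$ exceeds their combined number of nodes, then some $n$-node network has hidden sets of sizes $h_1$ and $h_2$ with the same $r$-hop ARD.*

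*Proof.* Take disjoint copies of all blocks of both families. Join every port to one new node, and attach leaves to that node until there are $n$ nodes. Distances within a block do not change. Let $H_i$ be the set of marked nodes of $\mathcal F_i$.

Under $H_i$, the nodes with $C_v(r)>0$ are exactly the frame nodes of $\mathcal F_i$ of depth at most $r$. The ball $B(v,r)$ of such a node stays in its block and contains exactly one marked node. If $v$ has profile $\sigma$ and depth $e$, its report is
$$C_v(k)=\mathbf 1[e\le k],\qquad R_v(k)=\sigma_1+\dots+\sigma_k+\mathbf 1[e\le k].$$
The number of these nodes with profile $\sigma$ and depth $e$ is the coefficient of $[\sigma,e]$ in the total signature, minus that of $[\sigma,e-1]$. So the reports with $C_v(r)>0$ form the same multiset under $H_1$ and $H_2$.

The multiset of all vectors $R_v(\cdot)$ depends only on the network. Hence the remaining reports, whose hidden counts are all zero, also form the same multiset. ∎

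### 4.2 The Construction

In this subsection and in Appendix A we take $r=3^\ell-1$, the largest radius with the given $\ell$. Fix an integer $K\ge1$ and put
$$W=(4K)^\ell,\qquad w_i=3(4K)^{\lfloor\log_3i\rfloor}\quad(1\le i\le2r).$$

A *layered graph with junction $J$* has $K$ identical *legs* and one *trunk*. Each leg has a clique at each level $1,\dots,J-1$, and the trunk has a clique at each level $J,\dots,2r+1$. Consecutive cliques of a leg or of the trunk are completely joined. The last clique of every leg is completely joined to the first clique of the trunk. Level $2r+1$ is a single node, the port.

The frame of the *crowd block* is the layered graph with junction $r+1$ whose cliques at level $i\le 2r$ have size $w_i$. There are $K$ marked nodes, each joined to the level-1 clique of its own leg. They are at distance $2r+2$ from each other and $2r+1$ from the port. Since $Kw_i\le3W/4$ for $i\le r$, and $w_i=3W$ for $i>r$, the block has at most $15rW/4+K+1\le4rW$ nodes.

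The $Kw_i$ nodes at level $i\le r$ have depth $i$ and a common profile $\tau^i$. Hence
$$\Phi(\text{crowd})=\sum_{1\le i\le k\le r}Kw_i\,[\tau^i,k].\tag{2}$$
The key step is that each term of (2) can be produced exactly with at most four marked nodes.

**Lemma 3.** *For $1\le i\le k\le r$ there are blocks $A_k^+,A_k^-,A_{k-1}^+,A_{k-1}^-$, each with one marked node and at most $8rW$ nodes, such that*
$$\Phi(A_k^+)-\Phi(A_k^-)-\Phi(A_{k-1}^+)+\Phi(A_{k-1}^-)=Kw_i\,[\tau^i,k].$$
*For $k=1$ the last two blocks are omitted.* (Proof in Appendix A.)

*Proof of Theorem 3.* Increasing the radius only adds information, and the original radius is at least $3^{\ell-1}$. It therefore suffices to prove $\mathcal E^*(n,r)\ge n^{1/(2\ell)}/(51\cdot3^\ell)$ for $r=3^\ell-1$.

Let $K=\lfloor(n/24)^{1/\ell}/108\rfloor$, so that $K+1>n^{1/\ell}/51^2$. If $K=0$, the claimed bound is below 1 and there is nothing to prove.

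Otherwise, apply Lemma 3 to every pair $(i,k)$. Put the blocks $A_k^+$ and $A_{k-1}^-$ in $\mathcal F_1$, and the blocks $A_k^-$ and $A_{k-1}^+$ in $\mathcal F_2$. Add one crowd block to $\mathcal F_2$. By (2), the two families have the same total signature. Their numbers of marked nodes are
$$h_1=r(r+1)-1<9^\ell,\qquad h_2=h_1+K.$$
As $r\ge2$, their combined number of nodes is at most
$$2h_1\cdot8rW+4rW<16r^2(r+1)W\le24r^3W\le24(108K)^\ell\le n.$$
Lemmas 1 and 2 give $\mathcal E^*(n,r)\ge\sqrt{h_2/h_1}\ge\sqrt{K+1}/3^\ell$, as required. Both instances use the same network, so knowing it does not help. ∎

## 5 Bounds for Known Networks with Identified Respondents

We now give the method the network $G$ and tell it which node gave each report.

### 5.1 Upper Bound on the Error

**Theorem 4.** *Let $r\ge2$ and $\lambda=1+\lfloor\log_2r\rfloor$. Given $G$ and the identified $r$-hop reports of all nodes, some method has error at most $n^{1/(2\lambda)}$.*

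*Proof.* Suppose that $H_1$ and $H_2$ produce the same report at every node, and let $a_k(v)=|H_1\cap B(v,k)|$. For $s\in H_1$ and $k\le r$ we have $|H_2\cap B(s,k)|\le C_s(k)+1=a_k(s)$. For $u\in H_2$ we have $a_2(u)\ge1$, because every neighbor of $u$ also has a neighbor in $H_1$. Thus, for $2\le k\le r$,
$$h_1\ge\sum_{s\in H_1}\frac{|H_2\cap B(s,k)|}{a_k(s)}=\sum_{u\in H_2}\ \sum_{s\in H_1\cap B(u,k)}\frac1{a_k(s)}\ge\sum_{u\in H_2}\frac{a_k(u)}{a_{2k}(u)}.$$
Average this over $k=2,4,\dots,2^{\lambda-1}$. For each $u$, the product of the $\lambda-1$ ratios is at least $1/h_1$, so AM–GM gives $h_1\ge h_2h_1^{-1/(\lambda-1)}$. Hence $(h_2/h_1)^\lambda\le h_2\le n$, and the argument of Lemma 1 applies. ∎

We have $\lambda>\ell$ for all $r\notin\{1,3\}$. For each such fixed $r$, Theorems 3 and 4 show that anonymity costs a polynomial factor. For $r=2$, the error is $\Theta(\sqrt n)$ with anonymous reports and at most $n^{1/4}$ with identified ones.

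### 5.2 Lower Bound at Constant Prevalence

The instances of Theorem 3 rely on anonymity and, like those of [6], on a hidden set of vanishing prevalence. The next example needs neither.

**Theorem 5.** *For every $r\ge1$ and $\epsilon\in(0,1/2)$ there are $\rho_0\in(0,\epsilon]$ and arbitrarily large instances $(G,H)$ of prevalence $\rho_0$ such that*
$$C_v(k)=R_v(k)/2\qquad\text{for all }v\in V\text{ and }1\le k\le r.$$
*In particular, $H$ and $V\setminus H$ produce the same report at every node.*

On one of these two instances, any deterministic method has additive error at least $1/2-\epsilon$. The constant estimate $1/2$ has additive error at most $1/2$. So no fixed radius yields a better additive guarantee, valid for all networks, than ignoring the data.

A *signing* of a graph is a map $x:V\to\{\pm1\}$. The proof uses two lemmas, proved in Appendix B.

**Lemma 4.** *For every $k\ge1$ and $\delta>0$, some finite connected graph $F_k$ has a signing in which at most a $\delta$ fraction of the nodes are negative and every ball $B(v,k)$ has sum zero.*

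**Lemma 5.** *For every $r\ge1$ there are arbitrarily large finite connected graphs $\Lambda$ in which every node $v$ satisfies $\sum_uX^{d(u,v)}\equiv(1-X)^{-(r+1)}\pmod{X^{r+1}}$, as formal power series.*

*Proof of Theorem 5.* For a signed graph, let $g_v(X)=\sum_ux(u)X^{d(u,v)}$. We seek a signing with few negative nodes such that $g_v\equiv x(v)$ for all $v$. All congruences are modulo $X^{r+1}$. In a product of graphs, we give each node the product of the signs of its coordinates.

Put $\delta=\epsilon/(r(r+1))$, and let $F$ be the strong product of the graphs $F_1,\dots,F_r$ of Lemma 4. Distance in $F$ is the maximum of the coordinate distances, so a ball of radius $k$ is a product of balls of radius $k$. For $1\le k\le r$ its sum is zero, because of the factor $F_k$. Hence every node of $F$ satisfies
$$g_v(X)\equiv x(v)(1-X).$$

It remains to remove the factor $1-X$, which would reveal the sign of each respondent. Let $G$ be the Cartesian product of $r+1$ copies of $F$ and a graph $\Lambda$ from Lemma 5, with all nodes of $\Lambda$ positive. Distances add in a Cartesian product, so the polynomials $g$ multiply. Every node of $G$ therefore satisfies
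$$g_v(X)\equiv x(v)(1-X)^{r+1}(1-X)^{-(r+1)}=x(v).$$

Let $H$ be the set of negative nodes. Then $H$ contains exactly half of the nodes at each distance $1,\dots,r$ from any node, and in particular it is nonempty. Every negative node has a negative coordinate, so the prevalence is at most $r(r+1)\delta=\epsilon$. The prevalence does not depend on $\Lambda$, which can be arbitrarily large. ∎

## 6 Conclusions and Future Work

We determined how far counts beyond the first hop can reduce the worst-case error of NSUM in connected bidirectional networks. The exponent improves exactly when the radius reaches a power of three. Table 1 summarizes the bounds.

**Table 1.** Optimal worst-case error with full sampling, for fixed $r$.

| Data | Radius | Error | Theorem |
|---|---|---|---|
| Anonymous | $r=1$, $n$ odd | exactly $\sqrt{(n-1)/2}$ | 1 and [6] |
| Anonymous | $r=2$ | $\Theta(n^{1/2})$ | 2, 3 |
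| Anonymous | $3\le r\le8$ | $\Theta(n^{1/4})$ | 2, 3 |
| Anonymous | $3^{\ell-1}\le r<3^\ell$ | $\Theta(n^{1/(2\ell)})$ | 2, 3 |
| Identified, $G$ known | $2\le 2^{\lambda-1}\le r<2^\lambda$ | at most $n^{1/(2\lambda)}$ | 4 |
| Identified, $G$ known | any $r$ | unbounded | 5 |

Several questions remain open. Theorems 2 and 3 differ by a factor $O(r)$, which matters when $r$ grows quickly with $n$. We have not shown that the exponent in Theorem 4 is tight. Finally, the networks of Theorem 3 have large degrees, and the optimal error under a degree bound is still to be found.

# Appendices

## A Proof of Lemma 3

We build a frame in which $Kw_i$ nodes at level $k$ have profile $\tau^i$. Changing the neighbors of the marked node increases by one the depth of these nodes and of the paths that lead to them. A second frame cancels the contribution of the paths.

**The target profile.** Write $w=w_i$ and $\tau^i=(\sigma_1,\dots,\sigma_r)$. Let
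$$c=3^{\lfloor\log_3i\rfloor+1}-i$$
be the distance from level $i$ of the crowd block to the next level with larger cliques. Then $1\le c\le r+1-i$ and
$$c\le2i\le2k.\tag{3}$$
Inequality (3) is where the base 3 is used.

Let $\sigma'_1=\sigma_1-(w-1)$ and $\sigma'_t=\sigma_t$ for $t>1$, which discounts the node's own clique. For $t<c$, distance $t$ from level $i$ does not reach the trunk. So $\sigma'_t=w_{i+t}+w_{i-t}$, where $w_e=0$ for $e\le0$. For $t\ge c$ we have $\sigma'_t\ge w_{i+t}$. Therefore
$$w\le\sigma'_t\le2w\quad(t<c),\qquad\sigma'_t\ge4Kw\quad(c\le t\le r).\tag{4}$$

**The frames.** Let $A_1$ be a layered graph with junction $k+c$, together with a node $z$ at level 0 joined to all of level 1. Its cliques are as follows.

- At level $e\le k$, the clique of leg $a$ is $P_e^a\cup\{q_e^a\}$, where $|P_e^a|=1$ for $e<k$ and $|P_k^a|=w$.
- At level $k+t$, for $1\le t\le r$, each clique has size $y_t\ge1$, chosen below.
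- All later levels are single nodes.

For $2\le j\le k$, obtain $A_j$ from $A_1$ by deleting the edges between $q_{e-1}^a$ and $P_e^a$, for all $a$ and all $2\le e\le j$.

**Claim 1.** *Let $v\in P_e^a$ and $e\le j\le k$. Distances from $v$ in $A_j$ equal those in $A_1$, except that $d(v,q_f^a)=e-f+1$ for $f<e$. In particular, the profile $\pi_e$ of $v$ in $A_j$ is the same for all $j\ge e$.*

*Proof.* Edges inside cliques are never deleted. In $A_1$, a shortest path from $v$ to another clique follows leg $a$ towards $z$ or towards the trunk, and may then continue along the trunk or into another leg. Its interior nodes can be chosen freely within their cliques. At levels $1,\dots,k$, choose $P$-nodes in leg $a$ and in a leg entered from $z$, and choose $q$-nodes in a leg entered from the trunk.

This path uses no deleted edge unless it ends at some $q_f^a$ with $f<e$. In that case a path of length $e-f$ would have to descend at every step, and in $A_j$ such a path from $v$ stays in the $P$-nodes. A path of length $e-f+1$ exists through $P_f^a$. ∎

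**Claim 2.** *The sizes $y_t$ can be chosen so that $\pi_k=\tau^i$, with $1\le y_t\le\sigma'_t$ for all $t$.*

*Proof.* Fix $v\in P_k^a$ in $A_k$. By Claim 1, the nodes outside $P_k^a$ at distance $t\le r$ from $v$ are:

1. the $y_t$ nodes at level $k+t$ of leg $a$ or of the trunk;
2. if $t\le k$, the node $q_{k-t+1}^a$ and the node of $P_{k-t}^a$, where $P_0^a=\{z\}$;
3. in each other leg, the cliques at the levels $e$ with $\min(k+e,\;k+2c-e)=t$.

Let $o_t$ count the nodes of types 2 and 3. We need $y_t=\sigma'_t-o_t$.

First let $t<c$. Every leg level $e$ satisfies $k+2c-e>c$. So a clique of type 3 has level $e=t-k$, which is less than $k$ by (3), and it has two nodes. Thus $o_t$ does not depend on the sizes $y$, and $o_t\le2K$.

If there is no clique of type 3, then $o_t\le2<w$. If there is one, then $c>t\ge2$. This forces $i\ge3$, and so $w\ge12K>o_t$. In both cases (4) gives $1\le\sigma'_t-o_t\le2w$, and we take this value as $y_t$.

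All leg cliques are now fixed, and each has at most $2w$ nodes. For $t\ge c$, the number $o_t$ is therefore determined. At most two cliques per leg are of type 3, so
$$o_t\le2+4w(K-1)<4Kw\le\sigma'_t.$$
Again we take $y_t=\sigma'_t-o_t\ge1$. ∎

**The blocks.** Let $A_j^+$ be the frame $A_j$ with a marked node joined to $z$ and to all of level 1. Let $A_j^-$ be the same frame with a marked node joined only to $z$ and the nodes $q_1^a$. In both cases, the neighbors of the marked node are pairwise within distance 2, through $z$. The port is at distance at least $2r+1$ from the marked node. So both are blocks.

In $A_j^+$, the node $z$ has depth 1 and every node at level $e\ge1$ has depth $e$.

In $A_j^-$, the node $z$ and the $q$-nodes keep these depths. So do all nodes above level $j$, because $q_j^a$ is joined to the whole next clique. Now consider a node of $P_e^a$ with $e\le j$. A path of length $e$ from the marked node to level $e$ must begin with a $q$-node and ascend at every step, so it cannot leave the $q$-nodes up to level $j$. The depth of this node is therefore $e+1$, attained through $q_e^a$.

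The two blocks have the same frame, and hence the same profiles. It follows that
$$\Phi(A_j^+)-\Phi(A_j^-)=\sum_{e=1}^{j}K\,|P_e^1|\,[\pi_e,e].$$
By Claim 1, the terms on the right do not depend on $j$. Subtracting the identity for $j=k-1$ from the one for $j=k$ leaves $Kw\,[\pi_k,k]$, which is $Kw_i[\tau^i,k]$ by Claim 2. For $k=1$ no subtraction is needed.

**Size.** The legs have fewer than $2r$ levels, with at most $2Kw\le3W/2$ nodes per level in total. The trunk up to level $k+r$ has at most $\sum_t\sigma_t\le4rW$ nodes. There are at most $r+2\le rW$ other nodes. Each block thus has at most $8rW$ nodes. ∎

## B Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Choose an integer $N\ge\max(2,2/\delta)$ and put $T=kN^3$. Let $\Gamma$ be the Hamming graph on words of length $k-1$ over $T$ letters, which is a single node if $k=1$. Let $\eta_t$ be the fraction of nodes of $\Gamma$ within distance $k-t$ of a given node, with $\eta_t=0$ if $t>k$. Then
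$$\eta_0=\eta_1=1,\qquad\eta_3\le\eta_2\le(k-1)/T<N^{-3}.$$
Put $b=1+(N-1)\eta_2\in[1,9/8]$, and define $\theta$ by
$$\theta+(1-\theta)\eta_2+(N-1)\eta_3=b^2/N.\tag{5}$$
The left side is below $N^{-2}$ at $\theta=0$ and at least 1 at $\theta=1$. The right side lies in $[1/N,1)$. So $\theta$ is a rational number in $(0,1)$. Choose an even $M$ for which $\theta M$ is an integer, and a $(\theta M-1)$-regular graph $Q$ on $M$ nodes.

Let $D$ consist of a clique of $N$ *centers*, each joined to all nodes of its own copy of $Q$. Give every center the weight $\omega=-b$ and every other node the weight $\omega=N/M$. In the Cartesian product of $D$ and $\Gamma$, give each node the weight of its first coordinate. The ball of radius $k$ around a node with first coordinate $v$ then has weight $|\Gamma|\sum_{u\in D}\eta_{d(u,v)}\,\omega(u)$.

If $v$ is a center, this sum over $D$ is
$$-Nb+N+(N-1)N\eta_2=0.$$
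Otherwise, by (5), it is
$$-b\bigl(1+(N-1)\eta_2\bigr)+N\bigl(\theta+(1-\theta)\eta_2+(N-1)\eta_3\bigr)=-b^2+b^2=0.$$

Scale the weights to integers. Replace each node of weight $\omega$ by a clique of $|\omega|$ nodes with the sign of $\omega$, and completely join the cliques of adjacent nodes. Since $k\ge1$, each ball of radius $k$ in the new graph is the union of the cliques of an old ball, so its sum is zero. The fraction of negative nodes is $b/(N+b)\le2/N\le\delta$. ∎

*Proof of Lemma 5.* Let $a=r+1\ge2$. The affine Weyl group of type $\tilde A_{a-1}$ is a semidirect product $\mathbb Z^{a-1}\rtimes S_a$. Bott's formula [3] states that its length generating function, with respect to the Coxeter generators, is
$$\prod_{e=1}^{a-1}\frac{1-X^{e+1}}{(1-X)(1-X^e)}=\frac{1-X^a}{(1-X)^a}.$$
This is congruent to $(1-X)^{-a}$ modulo $X^{r+1}$.

For all large $T$, the normal subgroup $T\mathbb Z^{a-1}$ contains no nontrivial element of length at most $2r$. Let $\Lambda$ be the Cayley graph of the quotient by this subgroup, with the images of the Coxeter generators. It is connected and vertex-transitive, and it has $a!\,T^{a-1}$ nodes. For every $k\le r$, the quotient map is a bijection between the balls of radius $k$ around the identity. Hence the spheres of $\Lambda$ up to radius $r$ have the required sizes. ∎
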